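\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A sharp logarithmic gap in uniform Hanson-Wright bounds]{A Sharp Logarithmic Gap between Gaussian and $\alpha$-Subexponential Uniform Hanson-Wright Bounds, $0<\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{$\alpha$-subexponential random variable, uniform Hanson-Wright inequality, Gaussian comparison, lower bound, restricted isometry property}

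\begin{abstract}
We determine how far the Gaussian term in the uniform Hanson-Wright type inequality of Dai and Su can be lowered, for independent centered $\alpha$-subexponential entries with $0<\alpha<1$. For a family of matrices, let $G$ be the expected supremum of the centered quadratic forms of a Gaussian vector, $M$ the largest Frobenius norm, and $\gamma$ the $\gamma_\alpha$-functional in the maximal column norm. We construct families for which the expected supremum with Weibull entries is at least
\[
G\log^{1/\alpha-1/2}(e+M^2/G)+\gamma(\gamma+M),
\]
and we prove that this expression is an upper bound for every family, in both cases up to constants depending on $\alpha$. Hence the $\gamma_2$-functional can be replaced by the Gaussian supremum itself. The price is a dimension-free logarithm, which is needed even when $\gamma$ is arbitrarily small.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

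Let $\cA\neq\{0\}$ be a bounded family of real $m\times n$ matrices, let $\xi=(\xi_1,\cdots,\xi_n)^\top$ have independent centered entries, and put
\[
Z_{\cA}(\xi):=\sup_{A\in\cA}\big|\|A\xi\|_2^2-\E\|A\xi\|_2^2\big|.
\]
The entries are $\alpha$-subexponential when $L:=\max_i\|\xi_i\|_{\Psi_\alpha}$ is finite, where $\|X\|_{\Psi_\alpha}=\inf\{t>0:\E\exp(|X/t|^\alpha)\le2\}$. For a single matrix, $Z_\cA(\xi)$ is controlled by the Hanson-Wright inequality \cite{RV} and its $\alpha$-subexponential version \cite{GSS}.

The bounds for general families involve Talagrand's functionals (see \eqref{gamma} below). Write $\|A\|_c:=\|A\|_{l_1\to l_2}=\max_i\|Ae_i\|_2$ for the maximal column norm. Let $M_F(\cA)$, $M_{l_2\to l_2}(\cA)$ and $M_c(\cA)$ be the suprema over $\cA$ of the Frobenius, spectral and maximal column norms. Set
\begin{align*}
\Gamma(\cA)&:=\gamma_2(\cA,\|\cdot\|_{l_2\to l_2})\big(\gamma_2(\cA,\|\cdot\|_{l_2\to l_2})+M_F(\cA)\big)+\sup_{A\in\cA}\|A^\top A\|_F,\\
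\gamma(\cA)&:=\gamma_\alpha(\cA,\|\cdot\|_c).
\end{align*}
For $\alpha=2$, the inequality of Krahmer, Mendelson and Rauhut \cite{KMR}, as refined by Dirksen \cite{Dirksen}, gives $\E Z_\cA(\xi)\le CL^2\Gamma(\cA)$. Dai, Su, Ulyanov and Wang \cite{DSUW} treated $1\le\alpha\le2$. For $0<\alpha\le1$, the deviation inequality of Dai and Su \cite[Theorem 1.1]{DS} integrates to
\begin{equation}\label{DS}
\E Z_\cA(\xi)\le C(\alpha)L^2\Big(\Gamma(\cA)+\gamma(\cA)\big(\gamma(\cA)+M_F(\cA)\big)\Big).
\end{equation}
See Remark \ref{Rem_row} for the choice of the norm in $\gamma(\cA)$.

The first term in \eqref{DS} does not involve $\alpha$. It is a chaining estimate for
\[
G(\cA):=\E Z_\cA(g),\qquad g\sim N(0,I_n),
\]
and it can exceed $G(\cA)$ by an arbitrary factor. Gaussian variables are $\alpha$-subexponential, so no valid bound is of smaller order than $L^2G(\cA)$. It is therefore natural to ask whether \eqref{DS} can be improved to
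\begin{equation}\label{guess}
\E Z_\cA(\xi)\le C(\alpha)L^2\Big(G(\cA)+\gamma(\cA)\big(\gamma(\cA)+M_F(\cA)\big)\Big).
\end{equation}

Two known facts support \eqref{guess}. First, for subgaussian entries the Gaussian chaos does control the supremum; see Adamczak, Lata{\l}a and Meller \cite{ALM}, and \cite{BMM} for recent work on the tails. Second, the linear analogue of \eqref{guess} is true. Indeed, Bogucki's bound \cite{Bogucki} and the majorizing measure theorem give
\[
\E\sup_{t\in T}\ip t\xi\le C(\alpha)L\Big(\E\sup_{t\in T}\ip tg+\gamma_\alpha(T,\|\cdot\|_\infty)\Big).
\]
The examples in \cite{Bogucki} and \cite{HW} show that chaining and convex hull bounds may overestimate such linear suprema when $\alpha<1$, but they do not contradict \eqref{guess}.

Our first result shows that \eqref{guess} is false. From now on
\[
\theta:=\frac1\alpha-\frac12,
\]
and $\zeta$ is a vector of i.i.d.\ symmetric Weibull variables, $\PP\{|\zeta_i|>x\}=e^{-x^\alpha}$.

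\begin{mytheo}\label{Theo_lower}
Let $0<\alpha\le1$. For all $\delta,\gamma,M>0$ there is a finite family $\cA$ of matrices, of suitable dimensions, with $G(\cA)\le\delta$, $\gamma(\cA)\le\gamma$, $M_F(\cA)\le M$ and
\[
\E Z_\cA(\zeta)\ge c(\alpha)\Big(\delta\log^\theta\Big(e+\frac{M^2}\delta\Big)+\gamma(\gamma+M)\Big).
\]
\end{mytheo}

Our second result shows that these examples are the worst ones when $\alpha<1$. Define
\[
U(\cA):=G(\cA)\log^\theta\Big(e+\frac{M_F^2(\cA)}{G(\cA)}\Big)+\gamma(\cA)\big(\gamma(\cA)+M_F(\cA)\big).
\]

\begin{mytheo}\label{Theo_upper}
Let $0<\alpha<1$, let $\xi$ have independent centered entries with $L=\max_i\|\xi_i\|_{\Psi_\alpha}<\infty$, and let $\cA\ne\{0\}$ be a bounded family of $m\times n$ matrices. Then
\begin{equation}\label{upper}
\E Z_\cA(\xi)\le C(\alpha)L^2U(\cA).
\end{equation}
Moreover, for $t\ge2$ and $\mu_t:=\sqrt t\,M_{l_2\to l_2}(\cA)+t^{1/\alpha}M_c(\cA)$,
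\begin{equation}\label{tail}
\PP\Big\{Z_\cA(\xi)>C(\alpha)L^2\big(U(\cA)+\mu_tM_F(\cA)+\mu_t^2\big)\Big\}\le e^{-t}.
\end{equation}
\end{mytheo}

\begin{myrem}
(i) For $0<\alpha<1$, the two theorems identify, up to constants, the best bound on $\E Z_\cA(\xi)$ that follows from upper bounds on $L$, $G(\cA)$, $\gamma(\cA)$ and $M_F(\cA)$. The second term of \eqref{DS} cannot be lowered. The first can be replaced by $G(\cA)$ times the logarithm above, and by no smaller power of that logarithm. Our proof of Theorem \ref{Theo_upper} does not cover $\alpha=1$, and we make no optimality claim for the dependence on $t$ in \eqref{tail}.

(ii) Since $G(\cA)\le C\Gamma(\cA)$, the bound \eqref{upper} never exceeds \eqref{DS} by more than its logarithmic factor, up to a constant. It can be smaller than \eqref{DS} by an arbitrary factor; see Example 1 in Section 3.

(iii) No logarithm appears for uncentered norms. We have $U(\cA)\le C(\alpha)(G(\cA)+M_F^2(\cA)+\gamma^2(\cA))$, and the first two moments of a Gaussian seminorm are comparable. Hence, in the setting of Theorem \ref{Theo_upper},
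\[
\E\sup_{A\in\cA}\|A\xi\|_2\le C(\alpha)L\Big(\E\sup_{A\in\cA}\|Ag\|_2+\gamma(\cA)\Big).
\]
\end{myrem}

\begin{myrem}\label{Rem_row}
In \cite{DS} the norm in the $\gamma_\alpha$-functional is written $\|\cdot\|_{l_2\to l_\infty}$. The proof there applies it to transposed matrices, and $\|A^\top\|_{l_2\to l_\infty}=\|A\|_c$. This reading is necessary. For $A_j=ye_j^\top$, $j\le n$, with $y=m^{-1/2}(1,\cdots,1)^\top$, the quantities $\E Z_\cA(\zeta)$ and $\Gamma(\cA)$ are of order $\log^{2/\alpha}n$ and $\log n$, while the functional built on row norms tends to $0$ as $m\to\infty$.
\end{myrem}

In the example that produces the logarithm, the heavy-tailed coordinates enter through a block common to all matrices. The family then selects the largest of these coordinates by means of many very short columns. The functional $\gamma(\cA)$ sees neither block.

Most of the work lies in showing that the example is extremal. After decoupling and truncation, the contraction principle in both arguments of the bilinear form would give the exponent $2\theta$. We show that only one argument at a time can profit from the heavy tails. For short columns this follows from a multiscale spectral decomposition. For the other columns we use shattering dimensions, which lose powers of a logarithm. The loss is harmless, because it occurs only for a part of $\zeta$ with very small variance.

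Section 2 collects the tools. Theorems \ref{Theo_lower} and \ref{Theo_upper} are proved in Sections 3 and 4. Section 5 transfers restricted isometry estimates from Gaussian partial circulant matrices to those with a heavy-tailed spectrum.

\section{Preliminaries}

\subsection{Notations}
From here on, the constants $C,c$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\alpha$. We write $B_2^m$ for the Euclidean unit ball and $P_I$ for the projection onto the coordinates in $I$. For a metric space $(T,d)$,
\begin{equation}\label{gamma}
\gamma_\alpha(T,d)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/\alpha}d(t,T_k),
\end{equation}
where the infimum runs over subsets $T_k\subset T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$. Passing to a finite subset at most doubles $\gamma_\alpha$. For finite $T$ we have $\gamma_\alpha(T,d)\lesssim\operatorname{diam}(T)\log^{1/\alpha}|T|$.

Let $N_c(\cA,\Delta)$ be the least size of a $\Delta$-net contained in $(\cA,\|\cdot\|_c)$. For bounded $T\subset\R^n$, let $N(T,\lambda)$ be the least number of $l_\infty$-balls of radius $\lambda$, with arbitrary centers, that cover $T$. Put
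\[
w(T)=\E\sup_{t\in T}|\ip tg|,\qquad \cE(T)=\int_0^\infty\log N(T,\lambda)\,d\lambda.
\]
Covering the $a$-th summand at radius $2^{-a}\lambda$ shows that
\begin{equation}\label{subadd}
\cE(T_1+\cdots+T_k)\le\sum_{a\le k}2^a\cE(T_a).
\end{equation}

A \emph{$(K,\sigma)$-vector} is a random vector $\eta$ with independent symmetric entries such that $|\eta_i|\le K$ and $\E\eta_i^2\le\sigma^2$. A prime on a random vector denotes an independent copy. For $0\le u<v\le\infty$, the vector $\zeta^{u,v}$ has entries $\zeta_i\mathbf 1\{u<|\zeta_i|^\alpha\le v\}$. For independent random vectors $X,Y$ we write
\[
D(X,Y)=\E\sup_{A\in\cA}|\ip{AX}{AY}|.
\]

\subsection{Tails and Moments}
The first lemma combines the comparison of weak and strong moments \cite[Theorem 1.1]{LS} with the moment formula for Weibull sums \cite[Example 3]{KL}, as in \cite{DS}.

\begin{mylem}\label{Lem_ws}
For a seminorm $\phi$ on $\R^n$ and $p\ge2$,
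\[
\|\phi(\zeta)\|_{L_p}\lesssim\E\phi(\zeta)+\sqrt p\sup_{x\in B_2^n}\phi(x)+p^{1/\alpha}\max_i\phi(e_i).
\]
\end{mylem}

\begin{mylem}\label{Lem_psi}
For $u\ge0$ the entries of $\zeta^{u,\infty}$ have variance at most $Ce^{-u/2}$, and for every matrix $\Lambda$,
\[
\big\|\,\|\Lambda\zeta^{u,\infty}\|_2\big\|_{\Psi_\alpha}\lesssim e^{-u/4}\|\Lambda\|_F+\|\Lambda\|_c.
\]
\end{mylem}

\begin{proof}
We have $\PP\{|\zeta_i^{u,\infty}|>x\}\le e^{-u/2}e^{-x^\alpha/2}$, which gives the variance bound. Let $X_i=\zeta_i^{u,\infty}\Lambda e_i$ and $s=e^{-u/4}\|\Lambda\|_F$. Then $\E\|\sum_iX_i\|_2\lesssim s$. Since $e^{-x^\alpha/2}\lesssim x^{-2}e^{-x^\alpha/4}$, a union bound gives
\[
\PP\{\max_i\|X_i\|_2>t\}\lesssim(s/t)^2\exp\big(-(t/\|\Lambda\|_c)^\alpha/4\big).
\]
So $\max_i\|X_i\|_2$ has $\Psi_\alpha$-norm at most $C(s+\|\Lambda\|_c)$. By \cite[Theorem 6.21]{LT}, for $\alpha\le1$ the $\Psi_\alpha$-norm of $\|\sum_iX_i\|_2$ is at most $C(\E\|\sum_iX_i\|_2+\|\max_i\|X_i\|_2\|_{\Psi_\alpha})$.
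\end{proof}

\subsection{Contraction and Decoupling}

\begin{mylem}\label{Lem_contr}
Let $\phi$ be a seminorm and $\eta$ a $(K,\sigma)$-vector. Then $\E\phi(\eta)\lesssim K\E\phi(g)$ and $\E\phi(\zeta^{u,v})\le\E\phi(\zeta)$. If $v<\infty$, then also $\E\phi(\zeta^{u,v})\lesssim v^\theta\E\phi(g)$.
\end{mylem}

\begin{proof}
All three are cases of the contraction principle \cite[Lemma 4.6]{LT}. For the last one, note that $x^\alpha\ge x^2/v^{2\theta}$ when $x^\alpha\le v$. Hence $\PP\{|\zeta_i^{u,v}|>x\}\le\exp(-x^2/v^{2\theta})\le C\PP\{v^\theta|g_i|>x\}$.
\end{proof}

\begin{mylem}[Proposition 3.1 in \cite{DSUW}; see also Section 2.5 in \cite{DS}]\label{Lem_dec}
For $\xi$ as in Theorem \ref{Theo_upper} and $p\ge1$,
\[
\|Z_\cA(\xi)\|_{L_p}\lesssim L^2\Big\|\sup_{A\in\cA}|\ip{A\zeta}{A\zeta'}|\Big\|_{L_p}.
\]
\end{mylem}

\subsection{Comparison with Gaussian Linear Forms}
The next lemma follows from Bernstein's inequality, chaining with two distances, the majorizing measure theorem \cite[Theorems 2.2.23 and 2.4.1]{Tbook}, and the bound $\gamma_1(T,\|\cdot\|_\infty)\lesssim\cE(T)$.

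\begin{mylem}\label{Lem_lin}
For a $(K,\sigma)$-vector $\eta$ and a bounded $T\subset\R^n$,
\[
\E\sup_{t\in T}|\ip t\eta|\lesssim\sigma w(T)+K\cE(T).
\]
\end{mylem}

We also need a version for unions. It combines a Sudakov partition with concentration on each piece, a device familiar from \cite{Latala}.

\begin{mylem}\label{Lem_union}
Let $\eta$ be a $(K,\sigma)$-vector and $h\ge1$. Let $\phi_j$ be at most $e^h$ seminorms with $\phi_j(e_i)\le\Delta$ for all $i,j$. Then
\[
\E\max_j\phi_j(\eta)\lesssim\sigma\E\max_j\phi_j(g)+\max_j\E\phi_j(\eta)+Kh\Delta.
\]
\end{mylem}

\begin{proof}
Write $\phi_j(x)=\sup_{t\in T_j}|\ip tx|$ with $T_j\subset[-\Delta,\Delta]^n$, and let $w=\E\max_j\phi_j(g)$. By Sudakov's inequality, each $T_j$ splits into at most $e^h$ pieces $S$ of Euclidean diameter at most $Cw/\sqrt h$. Pick a point $t_S$ in each piece. Lemma \ref{Lem_lin} gives $\E\max_S|\ip{t_S}\eta|\lesssim\sigma w+Kh\Delta$.

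Let $Y_S=\sup_{t\in S}|\ip{t-t_S}\eta|$. Talagrand's inequality for bounded empirical processes \cite{T96,KR} gives, for $p\ge1$,
\[
\|Y_S\|_{L_p}\lesssim\E Y_S+\sqrt p\,\sigma\operatorname{diam}(S)+pK\Delta.
\]
Here $\E Y_S\le2\max_j\E\phi_j(\eta)$. Finally, $\E\max_SY_S\le e\max_S\|Y_S\|_{L_{2h}}$.
\end{proof}

\subsection{Covering Numbers}
Part (i) below is the dual Sudakov inequality \cite[Section 3.3]{LT}. Part (ii) is a known consequence of the theorem of Alon, Ben-David, Cesa-Bianchi and Haussler; compare \cite{SST}.

\begin{mylem}\label{Lem_cover}
(i) If $B$ has at most $k$ nonzero columns, then $\log N(B^\top B_2^m,\lambda)\lesssim\lambda^{-2}\|B\|_c^2\log(2k)$.

(ii) Let $T\subset[-r,r]^k$, let $d\ge1$ be an integer, and let $\lambda>0$. If $w(P_JT)\le\lambda d/2$ whenever $|J|\le d$, then $\log N(T,C\lambda)\lesssim d\log^2(2+kr/\lambda)$.
\end{mylem}

\begin{proof}[Proof of (ii)]
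A set $J$ is $\lambda$-shattered if there are levels $(h_i)_{i\in J}$ such that, for every choice of signs $s_i$, some $t\in T$ satisfies $s_i(t_i-h_i)\ge\lambda$ on $J$. In that case $w(P_JT)\ge\sqrt{2/\pi}\,\lambda|J|$. So no set of $d$ coordinates is $\lambda$-shattered. The stated covering bound holds for every $T$ with this property by \cite{ABCH}; see also \cite[Theorem 12.8]{AB}.
\end{proof}

\section{Proof for Theorem \ref{Theo_lower}}

By homogeneity we may take $M=1$. It is enough to find families with $G(\cA)\lesssim\delta$, $\gamma(\cA)\lesssim\gamma$ and $M_F(\cA)\lesssim1$, since we can then multiply them by a small constant. It is also enough to attain each of the two terms separately.

Let $0<r\le1$. Let $\mathcal Z=-\mathcal Z\subset\R^d$ be a finite set of vectors of length $r$, and let $\mathcal Y\subset\R^N$ be a finite set of unit vectors. We take for $\cA$ the family of $d\times(d+N)$ matrices
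\[
A_{z,y}=\big(d^{-1/2}I_d,\ zy^\top\big),\qquad z\in\mathcal Z,\ y\in\mathcal Y.
\]
Then $M_F^2(\cA)=1+r^2\le2$ and
\begin{equation}\label{ex_gamma}
\gamma(\cA)\lesssim r\max_{y\in\mathcal Y}\|y\|_\infty\,\log^{1/\alpha}(|\mathcal Z||\mathcal Y|).
\end{equation}
Suppose that $\xi=(X,Y)\in\R^d\times\R^N$ has i.i.d.\ symmetric entries of variance $v$. Then
\[
\|A_{z,y}\xi\|_2^2-\E\|A_{z,y}\xi\|_2^2=\Big(\frac{\|X\|_2^2}d-v\Big)+r^2\big(\ip yY^2-v\big)+\frac2{\sqrt d}\ip zX\ip yY.
\]
Put
\[
E_1(\xi)=\frac2{\sqrt d}\,\E\max_z\ip zX\cdot\E\max_y|\ip yY|,\qquad E_2(\xi)=r^2\,\E\max_y|\ip yY^2-v|.
\]
Replacing $z$ by $-z$ changes the sign of the last term only. Therefore
\begin{equation}\label{ex_bounds}
G(\cA)\le\sqrt{2/d}+E_1(g)+E_2(g),\qquad \E Z_\cA(\zeta)\ge\max\big\{E_1(\zeta),\,E_2(\zeta)-Cd^{-1/2}\big\}.
\end{equation}
We use below that $\max_{i\le q}|g_i|$ and $\max_{i\le q}|\zeta_i|$ have $L_1$ and $L_2$ norms of order $\log^{1/2}q$ and $\log^{1/\alpha}q$, respectively.

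\medskip\noindent\textbf{Example 1: the first term for $\delta\le1$.}
Choose an integer $q\ge3$ with $(\log q)/q\asymp\delta$, so that $\log q\asymp\log(e+1/\delta)$. Let $k\ge q$, $d=kq$ and $r^2=(\log q)/q$. Split $\{1,\cdots,d\}$ into $k$ blocks of length $q$. Let $\mathcal Z$ consist of the vectors with exactly one nonzero entry in each block, equal to $\pm rk^{-1/2}$. Let $\mathcal Y$ consist of the single vector $y=N^{-1/2}(1,\cdots,1)^\top$.

For both $\xi=g$ and $\xi=\zeta$, the second and fourth moments show that $\E|\ip yY|\asymp1$ uniformly in $N$. Hence $E_1(\xi)\asymp rq^{-1/2}\E\max_{i\le q}|\xi_i|$. Also $E_2(g)\lesssim r^2$ and $d^{-1/2}\le1/q$. By \eqref{ex_bounds},
\[
G(\cA)\lesssim\frac{\log q}q\asymp\delta,\qquad \E Z_\cA(\zeta)\gtrsim\frac{\log^{1/2+1/\alpha}q}q\asymp\delta\log^\theta(e+1/\delta).
\]
By \eqref{ex_gamma}, $\gamma(\cA)\to0$ as $N\to\infty$.

Note also that $\|A_{z,y}-A_{\tilde z,y}\|_{l_2\to l_2}=\|z-\tilde z\|_2$. Thus $\Gamma(\cA)\gtrsim w(\mathcal Z)\asymp r\sqrt{k\log q}$. Taking first $k$ and then $N$ large makes $\Gamma(\cA)$ arbitrarily large, while $U(\cA)\lesssim\delta\log^\theta(e+1/\delta)$.

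\medskip\noindent\textbf{Example 2: the first term for $\delta>1$.}
Take $d=r=1$ and an integer $q\ge C$ with $\log q\asymp\delta$. Let $\mathcal Y$ consist of the normalized indicators of $q$ disjoint sets of size $N/q$. Then $G(\cA)\lesssim\log q$, and $\gamma(\cA)\to0$ as $N\to\infty$. The central limit theorem and Fatou's lemma give $\liminf_NE_2(\zeta)\gtrsim\log q$. Hence $\E Z_\cA(\zeta)\gtrsim\delta$ for large $N$.

\medskip\noindent\textbf{Example 3: the second term.}
Let $d$ be large and $r=\gamma d^{-1/\alpha}$. Take $\mathcal Z=\{\pm rd^{-1/2}\}^d$, $N=2^d$ and $\mathcal Y=\{e_1,\cdots,e_N\}$. Then $\gamma(\cA)\lesssim\gamma$ by \eqref{ex_gamma}, and
\[
G(\cA)\lesssim d^{-1/2}+r\sqrt d+r^2d\longrightarrow0\qquad(d\to\infty).
\]
On the other hand, $E_1(\zeta)\asymp rd^{1/\alpha}=\gamma$ and $E_2(\zeta)\asymp\gamma^2$. Thus $\E Z_\cA(\zeta)\gtrsim\gamma(\gamma+1)$ for large $d$. This completes the proof. \qed

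\section{Proof for Theorem \ref{Theo_upper}}

Throughout this section $0<\alpha<1$ and $\kappa:=(1-\alpha)/10$. We prepare the proof with three propositions. The first splits the short columns of a matrix into a part $V$ with small $l_\infty$-entropy and a part $W$ built from small singular values. Property (iii) rules out substantial cancellation between $W$ and the rest of the matrix. This is what allows us to work with $G(\cA)$ instead of a chaining functional.

\begin{mypro}\label{Prop_dec}
Let $0<\beta\le1/2$. Let $\cB$ be a finite family of $m\times n$ matrices with $M_F(\cB)\le2$ and $\log N_c(\cB,\Delta)\le\Delta^{-\alpha}$ for all $\Delta>0$. Then each $B\in\cB$ can be written as
\[
B=BP_{I_0}+W+V,
\]
with $I_0,W,V$ depending on $B$, so that the following hold. Here $\eta$ is any $(K,\sigma)$-vector independent of $g$.
\begin{itemize}
\item[(i)] $I_0$ takes at most $\exp(\beta^{-\alpha})$ values, $|I_0|\le4\beta^{-2}$, and $\|Be_i\|_2\le2\beta$ for $i\notin I_0$. If $M_c(\cB)\le\beta$, then $I_0=\emptyset$.
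\item[(ii)] $\cE(\{V^\top y:B\in\cB,\ y\in B_2^m\})\lesssim\beta^{\kappa/2}$.
\item[(iii)] For every $\rho>0$ and every $\mathcal P\subset\cB\times\rho B_2^m$,
\[
w(\{W^\top y:(B,y)\in\mathcal P\})\lesssim w(\{B^\top y:(B,y)\in\mathcal P\})+\beta^\kappa\rho.
\]
\item[(iv)] $\E\sup_B\|W\eta\|_2\lesssim\sigma+K\beta^\kappa$.
\item[(v)] $\E\sup_B|\ip{Wg}{B\eta}|\lesssim\sigma\E\sup_B|\ip{Bg}{Bg'}|+K\beta^\kappa\big(1+\E\sup_B\|Bg\|_2\big)$.
\end{itemize}
\end{mypro}

\begin{proof}
Define, for $a\ge1$,
\[
\beta_1=\beta,\quad\beta_{a+1}=\beta_a^{1+\kappa},\quad\Delta_a=\beta_a^{2+4\kappa},\quad\tau_a=\beta_a^{1-\kappa},\quad h_a=\beta_a^{-2+4\kappa}.
\]
Then $\tau_a\sqrt{h_a}=\beta_a^\kappa$ and $\Delta_a^{-\alpha}\le h_a$. The $\beta_a$ decay doubly exponentially, so $\sum_a2^a\beta_a^s\lesssim\beta^s$ for each fixed $s=s(\alpha)>0$.

Let $p_aB$ and $q_aB$ be nearest points to $B$ in minimal nets of $\cB$ of radii $\beta_a$ and $\Delta_a$. Set
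\[
S_a=\{i:\|(p_kB)e_i\|_2>\beta_k\text{ for some }k\le a\},\qquad I_0=S_1,\qquad I_a=S_{a+1}\setminus S_a.
\]
If $i\notin S_a$, then $\|Be_i\|_2\le2\beta_a$. So the disjoint sets $I_0,I_1,\cdots$ cover the nonzero columns of $B$. Also $|I_a|\le4\beta_{a+1}^{-2}$, and $I_a$ takes at most $\exp(\sum_{k\le a+1}\beta_k^{-\alpha})\le\exp(C\beta_{a+1}^{-\alpha})$ values. This proves (i). The \emph{label}
\[
\omega_a(B)=(p_1B,\cdots,p_{a+1}B,\,q_1B,\cdots,q_aB)
\]
takes at most $e^{Ch_a}$ values. For $a\ge1$ let $B_a=(q_aB)P_{I_a}$. Then
\begin{equation}\label{Ferr}
\|BP_{I_a}-B_a\|_F\le\Delta_a|I_a|^{1/2}\le2\beta_a^{1+3\kappa}.
\end{equation}

Let $\Pi_a$ be the orthogonal projection onto the span of the eigenvectors of $B_a^\top B_a$ that are supported in $I_a$ and have eigenvalue at most $\tau_a^2$. Put
\[
W_a=B_a\Pi_a,\qquad V_a=BP_{I_a}-W_a,\qquad W=\sum_{a\ge1}W_a,\qquad V=\sum_{a\ge1}V_a.
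\]
The sums are finite, and $\|W_a\|_{l_2\to l_2}\le\tau_a$. By the singular value decomposition, $B_a-W_a=Q_aB_a$ for an orthogonal projection $Q_a$ of rank at most $4\tau_a^{-2}$. The label $\omega_a(B)$ determines $I_k,B_k,\Pi_k,Q_k$ for $k\le a$.

\smallskip\noindent\emph{Proof of (ii).}
Let $T_a=\{V_a^\top y:B\in\cB,\ y\in B_2^m\}$ and $l_a=\log(1/\beta_a)$. The vector
\[
V_a^\top y=P_{I_a}(B-q_aB)^\top y+B_a^\top Q_ay
\]
is supported in $I_a$. It lies within $l_\infty$-distance $\Delta_a$ of both $P_{I_a}B^\top Q_ay$ and $B_a^\top Q_ay$. In particular $\|V_a^\top y\|_\infty\le3\beta_a$. For $4\Delta_a\le\lambda\le3\beta_a$ we claim that
\begin{align}
\log N(T_a,\lambda)&\lesssim\beta_{a+1}^{-\alpha}+\lambda^{-\alpha}+l_a\beta_a^2\lambda^{-2},\label{cov1}\\
\log N(T_a,\lambda)&\lesssim h_a+l_a\tau_a^{-2}\lesssim l_a\tau_a^{-2}.\label{cov2}
\end{align}
For \eqref{cov1}, fix $I_a$ and the point $\bar B$ nearest to $B$ in a minimal $\lambda/4$-net. Then $\|\bar BP_{I_a}\|_c\le3\beta_a$, and we cover $(\bar BP_{I_a})^\top B_2^m$ at radius $\lambda/2$ by Lemma \ref{Lem_cover}(i). For \eqref{cov2}, fix the label. Then $B_a^\top Q_ay$ lies in a Euclidean ball of radius $2$ and dimension at most $4\tau_a^{-2}$, and the volumetric bound applies. For $\lambda<4\Delta_a$, fixing $I_a$ and using a grid gives $\log N(T_a,\lambda)\lesssim\beta_{a+1}^{-2}\log(C/\lambda)$.

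We integrate these bounds, switching from \eqref{cov2} to \eqref{cov1} at $\lambda=\beta_a\tau_a$. The result is
\[
\cE(T_a)\lesssim\beta_a\beta_{a+1}^{-\alpha}+\beta_a^{1-\alpha}+l_a\beta_a/\tau_a+l_a\Delta_a\beta_{a+1}^{-2}\lesssim\beta_a^{\kappa/2}.
\]
Now (ii) follows from \eqref{subadd}.

\smallskip\noindent\emph{Proof of (iii).}
We may assume that $\rho=1$ and that $\mathcal P$ is symmetric in $y$. Write $t=B^\top y$ and $\Pi=\sum_a\Pi_a$. By \eqref{Ferr}, $W_a^\top y-\Pi_at$ has Euclidean norm at most $2\beta_a^{1+3\kappa}$, and it is supported in $I_a$. Gaussian concentration gives $\E\max_B\|P_{I_a}g\|_2\lesssim\beta_{a+1}^{-1}$. Hence
\[
w(\{W^\top y-\Pi t\})\lesssim\sum_a\beta_a^{2\kappa}\lesssim\beta^\kappa,\qquad \|\Pi_at\|_2\le3\tau_a.
\]
Take another pair $(\tilde B,\tilde y)\in\mathcal P$, and let $a$ be the first index at which the two labels differ. The orthogonal projection $\sum_{k<a}\Pi_k$ is the same for both pairs, so
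\[
\|\Pi t-\tilde\Pi\tilde t\|_2\le\|t-\tilde t\|_2+C\tau_a.
\]
The last term is absent if the labels never differ. Let $g_{a,\omega}$ be new independent standard Gaussian variables. The increments of $\ip{\Pi t}g$ are then dominated in $L_2$ by those of
\[
\sqrt2\,\ip tg+C\sum_a\tau_ag_{a,\omega_a(B)}.
\]
The Sudakov-Fernique inequality gives $w(\{\Pi t\})\lesssim w(\{t\})+\sum_a\tau_a\sqrt{h_a}$, and (iii) follows.

\smallskip\noindent\emph{Proof of (iv).}
Let $X_a=\|\sum_{k\le a}W_k\eta\|_2$ and $X_0=0$. Fix $\omega_a(B)$ and condition on the entries of $\eta$ outside $I_a$. This fixes $X_{a-1}$. Moreover, $X_a$ is a convex $\tau_a$-Lipschitz function of the remaining entries, with mean at most $(X_{a-1}^2+\sigma^2\|W_a\|_F^2)^{1/2}$. By convex concentration \cite[Theorem 6.10]{BLM}, it exceeds its mean by $s$ with probability at most $\exp(-s^2/(8K^2\tau_a^2))$. A union bound over labels shows that
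\[
Y_a:=\max_B\Big(X_a-\big(X_{a-1}^2+\sigma^2\|W_a\|_F^2\big)^{1/2}\Big)_+
\]
satisfies $\E Y_a\lesssim K\tau_a\sqrt{h_a}=K\beta_a^\kappa$. By induction,
\[
X_a\le\sigma\Big(\sum_{k\le a}\|W_k\|_F^2\Big)^{1/2}+\sum_{k\le a}Y_k.
\]
Since $\sum_k\|W_k\|_F^2\le\sum_k\|B_k\|_F^2\lesssim1$ by \eqref{Ferr}, we obtain (iv).

\smallskip\noindent\emph{Proof of (v).}
We may assume that $\sigma\le K$. Put $s_B=\sum_a(B-q_aB)^\top W_ag$. For fixed $x$,
\[
\ip{Wg}{Bx}-\ip{s_B}x=\sum_a\ip{W_ag}{(q_aB)x}.
\]
The $a$-th term depends on $B$ only through $\omega_a(B)$. It is centered Gaussian with standard deviation at most $\tau_a\sup_B\|Bx\|_2$. Hence
\begin{equation}\label{sB}
\E_g\sup_B|\ip{Wg}{Bx}-\ip{s_B}x|\lesssim\beta^\kappa\sup_B\|Bx\|_2.
\end{equation}

Let $\rho_a=\max_B\|W_ag\|_2$. Gaussian concentration gives $\E\rho_a\lesssim1+\tau_a\sqrt{h_a}\lesssim1$. Given $g$, the vectors $(B-q_aB)^\top W_ag$ have $l_\infty$-norm at most $\Delta_a\rho_a$. Fixing the label and a $\lambda$-approximation of $B$ covers them by $\exp(Ch_a+\lambda^{-\alpha})$ balls of radius $\lambda\rho_a$. By \eqref{subadd},
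\[
\E\,\cE(\{s_B\})\lesssim\sum_a2^a(\Delta_ah_a+\Delta_a^{1-\alpha})\lesssim\beta^\kappa.
\]
Lemma \ref{Lem_lin}, applied conditionally on $g$, now yields
\[
\E\sup_B|\ip{s_B}\eta|\lesssim\sigma\E\sup_B|\ip{s_B}{g'}|+K\beta^\kappa.
\]
We use \eqref{sB} with $x=\eta$ and with $x=g'$, together with Lemma \ref{Lem_contr}, to get
\[
\E\sup_B|\ip{Wg}{B\eta}|\lesssim\sigma\E\sup_B|\ip{Wg}{Bg'}|+K\beta^\kappa\big(1+\E\sup_B\|Bg\|_2\big).
\]
Finally, apply (iii) conditionally on $g'$, with $\mathcal P=\{(B,Bg'):B\in\cB\}$.
\end{proof}

For the next two propositions we assume that
\begin{equation}\label{norm}
\cA\text{ is finite},\qquad M_F(\cA)\le1,\qquad\gamma(\cA)\le\eps,\qquad G(\cA)\le\eps,
\end{equation}
where $\eps>0$ is smaller than a suitable constant depending on $\alpha$. We write $\ell=\log(1/\eps)$.

By \eqref{gamma} there are maps $\pi_k:\cA\to\cA$ with at most $2^{2^k}$ values, such that $\pi_0$ is a constant $A_0$ and $\sum_k2^{k/\alpha}\|A-\pi_kA\|_c\le2\eps$ for all $A$. Consequently,
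\begin{equation}\label{Acover}
\log N_c(\cA,\Delta)\le4(\eps/\Delta)^\alpha\qquad(\Delta>0).
\end{equation}
The vectors $g_\pm=(g\pm g')/\sqrt2$ are standard Gaussian, and $2\ip{Ag}{Ag'}=\|Ag_+\|_2^2-\|Ag_-\|_2^2$. This gives the first of the bounds
\begin{equation}\label{Gfacts}
D(g,g')\le G(\cA),\quad\E\sup_A\|A^\top Ag\|_2\lesssim\eps,\quad M_c^2(\cA)\lesssim\eps,\quad\E\sup_A\|Ag\|_2\le2.
\end{equation}
The second follows from the first by Jensen's inequality in $g'$. The third follows from $\|Ae_i\|_2^2\le\|A^\top Ae_i\|_2\lesssim\E\|A^\top Ag\|_2$. The fourth follows from $\E\sup_A\|Ag\|_2^2\le1+\eps$.

We first show that $\zeta$ can be truncated at a level that does not depend on the dimension.

\begin{mypro}\label{Prop_trunc}
Assume \eqref{norm}. Then $\E\sup_A\|A\zeta\|_2\lesssim1$, and there is $u$ with $\ell\le u\lesssim\ell$ such that $\E\sup_A\|A\zeta^{u,\infty}\|_2\lesssim\eps$.
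\end{mypro}

\begin{proof}
Let $u_j=4j/\alpha$ and $\Lambda_k=\pi_kA-\pi_{k-1}A$. For an integer $j_0\ge1$,
\[
A\zeta^{u_{j_0},\infty}=A_0\zeta^{u_{j_0},\infty}+\sum_{k\ge1}\Lambda_k\zeta^{u_{\max(k,j_0)},\infty}+\sum_{j\ge j_0}(A-\pi_jA)\zeta^{u_j,u_{j+1}}.
\]
By Lemma \ref{Lem_psi}, the first term has expected norm at most $Ce^{-j_0/\alpha}$.

The matrix $\Lambda_k$ takes at most $2^{2^{k+1}}$ values. Let $t^\alpha\ge4$. By Lemma \ref{Lem_psi} and a union bound, with probability at least $1-Ce^{-t^\alpha}$ we have, for all $k$ and $A$,
\[
\|\Lambda_k\zeta^{u_{\max(k,j_0)},\infty}\|_2\le Ct\,2^{k/\alpha}\big(e^{-\max(k,j_0)/\alpha}+\|\Lambda_k\|_c\big).
\]
So the expected supremum of the norm of the second term is at most $C((2/e)^{j_0/\alpha}+\eps)$.

For the third term, fix $j\ge1$ and let $\cB=\{A-\pi_jA:A\in\cA\}$. Then $M_F(\cB)\le2$ and $M_c(\cB)\le2\eps2^{-j/\alpha}\le2^{-j}$. If $\Delta\ge4\eps2^{-j/\alpha}$, then $N_c(\cB,\Delta)=1$. Otherwise
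\[
\log N_c(\cB,\Delta)\le2^j+\log N_c(\cA,\Delta/2)\le12(\eps/\Delta)^\alpha\le\Delta^{-\alpha}.
\]
Proposition \ref{Prop_dec} with $\beta=2^{-j}$ therefore gives $B=W+V$. Since $\E\sup_B\|Bg\|_2\le4$, part (iii) shows that $\E\sup_B\|Wg\|_2\lesssim1$, and hence $\E\sup_B\|Vg\|_2\lesssim1$. The vector $\zeta^{u_j,u_{j+1}}$ is a $(Cj^{1/\alpha},Ce^{-j/\alpha})$-vector. We apply Lemma \ref{Lem_lin} and part (ii) to $V$, and part (iv) to $W$. This gives
\[
\E\sup_B\|B\zeta^{u_j,u_{j+1}}\|_2\lesssim e^{-j/\alpha}+j^{1/\alpha}2^{-j\kappa/2}.
\]

Altogether $\E\sup_A\|A\zeta^{u_{j_0},\infty}\|_2\lesssim e^{-cj_0}+\eps$, with $0<c\le1$. The choice $j_0=\lceil\ell/c\rceil$ gives the second claim. The choice $j_0=1$, with Lemma \ref{Lem_contr} applied to $\zeta^{0,u_1}$, gives the first.
\end{proof}

Fix $u$ as in Proposition \ref{Prop_trunc}, and put
\begin{equation}\label{param}
\eta=\zeta^{\sqrt\ell,u},\qquad K=u^{1/\alpha},\qquad\sigma=Ce^{-\sqrt\ell/4},\qquad\beta=\eps^{4/\kappa},\qquad\rho=\sup_A\|A\eta\|_2.
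\end{equation}
Then $\eta$ is a $(K,\sigma)$-vector by Lemma \ref{Lem_psi}. Also $\E\rho\lesssim1$ by Lemma \ref{Lem_contr} and Proposition \ref{Prop_trunc}. Note that $e^{-c\sqrt\ell}$ absorbs any fixed power of $\ell$ or of $K$, after decreasing $c$.

\begin{mypro}\label{Prop_ent}
Assume \eqref{norm} and \eqref{param}, and let $T=\{A^\top A\eta:A\in\cA\}$. Then
\[
\E\int_{\beta^3\rho}^\infty\log N(T,\lambda)\,d\lambda\lesssim\eps\,e^{-c\sqrt\ell}.
\]
\end{mypro}

\begin{proof}
The integral vanishes when $\rho=0$, so in the pointwise estimates we assume that $\rho>0$.

\smallskip\noindent\emph{Step 1: reduction to seminorms.}
For an integer $d\ge1$ put $\Delta=\eps d^{-1/\alpha}$. By \eqref{Acover}, $\cA$ splits into at most $e^{4d}$ cells $\cA_B$, each within distance $\Delta$ of a center $B\in\cA$. Let $I_B=\{i:\|Be_i\|_2>\Delta\}$, so that $|I_B|\le\Delta^{-2}$. For $A\in\cA_B$,
\[
\|A^\top A\eta-P_{I_B}B^\top A\eta\|_\infty\le2\Delta\rho.
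\]
Thus $T$ lies within distance $2\Delta\rho$ of a union of translates, one for each $B$, of the sets
\[
T_B=\{P_{I_B}B^\top(A-B)\eta:A\in\cA_B\}\subset[-2\rho,2\rho]^{I_B}.
\]
Taking the least $d$ with $\Delta\le\beta^3/4$ and using a grid, we find a nonrandom power of two $d_1\le\eps^{-C}$ with
\begin{equation}\label{crude}
\log N(T,\beta^3\rho)\le d_1.
\end{equation}
Let $d_0\asymp e^{\sqrt\ell/8}$ be a power of two, and increase $d_1$ if necessary so that $d_1\ge d_0$. From now on $d$ runs over the $O(\ell)$ powers of two in $[d_0,d_1]$. For all of them $\log(1/\Delta)\lesssim\ell$.

For a center $B$ and a set $J\subset I_B$ with $|J|\le d$, define the seminorms
\[
\phi_{B,J}(x)=\E_g\sup_{A\in\cA_B}|\ip{BP_Jg}{(A-B)x}|,\qquad\psi_d=\max_{B,J}\phi_{B,J}.
\]
Then $\phi_{B,J}(\eta)=w(P_JT_B)$. By Lemma \ref{Lem_cover}(ii),
\[
\log N(T,\lambda_d)\lesssim d\ell^2,\qquad\text{where }\lambda_d:=C\big(\psi_d(\eta)/d+\Delta\rho\big).
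\]
Moreover, $N(T,\lambda)=1$ for $\lambda\ge\lambda_*:=\sup_A\|(A^\top A-A_0^\top A_0)\eta\|_\infty$.

Let $\beta^3\rho\le\lambda<\lambda_*$, and consider the largest $d$ with $\lambda<\lambda_d$. If there is none, then $\log N(T,\lambda)\lesssim d_0\ell^2$. Otherwise $\log N(T,\lambda)\lesssim d\ell^2$, by the bound at $\lambda_{2d}$ if $d<d_1$ and by \eqref{crude} if $d=d_1$. Therefore
\begin{equation}\label{dudley}
\int_{\beta^3\rho}^\infty\log N(T,\lambda)\,d\lambda\lesssim\ell^2\Big(d_0\lambda_*+\sum_dd\,\lambda_d\Big).
\end{equation}

\smallskip\noindent\emph{Step 2: the terms $\lambda_d$.}
We have the identity
\[
\ip{BP_Jg}{(A-B)x}=\ip{AP_Jg}{Ax}-\ip{BP_Jg}{Bx}-\ip{(A-B)P_Jg}{Ax}.
\]
Jensen's inequality removes $P_J$ from the first two terms. For the third, $\|(A-B)P_Jg\|_2\le\Delta\sum_{i\in J}|g_i|$. Hence
\[
\psi_d(x)\le2\E_g\sup_A|\ip{Ag}{Ax}|+d\Delta\sup_A\|Ax\|_2.
\]
Since $d\Delta\le\eps$, \eqref{Gfacts} gives $\E\psi_d(g')\lesssim\eps$.

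Next fix $B,J$ and condition on $z=BP_Jg$, noting that $\E\|z\|_2\le1$. By \eqref{Acover},
\[
\cE(\{(A-B)^\top z:A\in\cA_B\})\le\|z\|_2\int_0^\Delta4(\eps/\lambda)^\alpha\,d\lambda\lesssim\|z\|_2\,d\Delta.
\]
Lemma \ref{Lem_lin} gives
\[
\E\phi_{B,J}(\eta)\lesssim\sigma\E\phi_{B,J}(g')+Kd\Delta\lesssim\sigma\eps+Kd\Delta.
\]
There are at most $e^{Cd\ell}$ pairs $(B,J)$, and $\phi_{B,J}(e_i)\le\Delta$. By Lemma \ref{Lem_union}, $\E\psi_d(\eta)\lesssim\sigma\eps+K\ell d\Delta$. Since $\alpha<1$, it follows that
\begin{equation}\label{lamd}
d\,\E\lambda_d\lesssim\eps\big(\sigma+K\ell\,d_0^{1-1/\alpha}\big)\lesssim\eps e^{-c\sqrt\ell}.
\end{equation}

\smallskip\noindent\emph{Step 3: the term $\lambda_*$.}
Take $d=d_0$ and $I=\bigcup_BI_B$, so that $|I|\le e^{Cd_0\ell}$. For $i\notin I$ we have $\|Ae_i\|_2\le2\Delta$ for all $A$. Hence
\[
\lambda_*\le4\Delta\rho+\sup_{t\in T_*}|\ip t\eta|,\qquad T_*=\{(A^\top A-A_0^\top A_0)e_i:A\in\cA,\ i\in I\}\cup\{0\}.
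\]
By \eqref{Gfacts}, $w(T_*)\lesssim\eps$. The map $A\mapsto A^\top Ae_i$ is Lipschitz from $(\cA,\|\cdot\|_c)$ to $l_\infty$, with constant $2M_c(\cA)\lesssim\sqrt\eps$. Together with \eqref{Acover} and $\|A-A_0\|_c\le2\eps$, this gives $\cE(T_*)\lesssim\eps^{3/2}d_0\ell$. By Lemma \ref{Lem_lin},
\[
d_0\E\lambda_*\lesssim\eps\big(d_0^{1-1/\alpha}+d_0\sigma+K\ell d_0^2\sqrt\eps\big)\lesssim\eps e^{-c\sqrt\ell}.
\]
Inserting this and \eqref{lamd} into \eqref{dudley} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo_upper}]
We first show that, under \eqref{norm},
\begin{equation}\label{goal}
D(\zeta,\zeta')\lesssim\ell^\theta G(\cA)+\eps.
\end{equation}

\smallskip\noindent\emph{Step 1: one argument of small variance.}
Keep the notation \eqref{param}, and let $X$ be a $(K,C)$-vector independent of $\eta$. We claim that
\begin{equation}\label{key}
D(X,\eta)\lesssim D(g,\eta)+\eps.
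\end{equation}
By \eqref{Acover}, Proposition \ref{Prop_dec} applies to $\cA$ with $\beta=\eps^{4/\kappa}$. Each $t=A^\top A\eta\in T$ splits as
\[
t=P_{I_0}t+V^\top A\eta+W^\top A\eta.
\]
Let $T^0,T^V,T^W$ be the sets of the three summands, and condition on $\eta$. The vectors $t-W^\top A\eta$ lie in $T^0+T^V$, and their Gaussian width is at most $w(T)+w(T^W)$. Apply Lemma \ref{Lem_lin} to them and Lemma \ref{Lem_contr} to $T^W$. With \eqref{subadd}, this gives
\begin{equation}\label{split}
\E_X\sup_{t\in T}|\ip tX|\lesssim w(T)+K\big(\cE(T^0)+\cE(T^V)+w(T^W)\big).
\end{equation}
Here $\E w(T)=D(g,\eta)$. Parts (ii) and (v) of Proposition \ref{Prop_dec}, together with \eqref{Gfacts}, give
\[
\E\,\cE(T^V)\lesssim\beta^{\kappa/2}\E\rho\lesssim\eps^2,\qquad\E w(T^W)\lesssim\sigma\eps+K\eps^4.
\]
By part (i), $\|t-P_{I_0}t\|_\infty\le2\beta\rho$. Also $\|t\|_\infty\le\rho$. Therefore
\[
\log N(T^0,\lambda)\le
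\begin{cases}
\log N(T,\lambda/2),&\lambda\ge4\beta\rho,\\
\beta^{-\alpha}+\log N(T,\lambda),&\beta^3\rho\le\lambda<4\beta\rho,\\
\beta^{-\alpha}+4\beta^{-2}\log(2\rho/\lambda),&\lambda<\beta^3\rho.
\end{cases}
\]
Proposition \ref{Prop_ent} now yields $\E\,\cE(T^0)\lesssim\eps e^{-c\sqrt\ell}+\beta^{1-\alpha}$, and $\beta^{1-\alpha}\le\eps^2$. Since $K\lesssim\ell^{1/\alpha}$, taking expectations in \eqref{split} proves \eqref{key}.

\smallskip\noindent\emph{Step 2: proof of \eqref{goal}.}
Write $\zeta=\chi+\eta+\zeta^{u,\infty}$, where $\chi=\zeta^{0,\sqrt\ell}$. For independent $X,Y$ we have $D(X,Y)\le\E\sup_A\|AX\|_2\cdot\E\sup_A\|AY\|_2$. By Proposition \ref{Prop_trunc} and Lemma \ref{Lem_contr}, the terms involving $\zeta^{u,\infty}$ or its copy contribute at most $C\eps$. Thus
\[
D(\zeta,\zeta')\le D(\chi,\chi')+2D(\chi',\eta)+D(\eta',\eta)+C\eps.
\]
Lemma \ref{Lem_contr}, applied in both arguments, gives
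\[
D(\chi,\chi')\lesssim(\sqrt\ell)^{2\theta}D(g,g')\le\ell^\theta G(\cA).
\]
By \eqref{key}, the two middle terms are at most $C(D(g,\eta)+\eps)$. Lemma \ref{Lem_contr}, now needed in one argument only, gives $D(g,\eta)\lesssim u^\theta D(g,g')\lesssim\ell^\theta G(\cA)$. This proves \eqref{goal}.

\smallskip\noindent\emph{Step 3: general families.}
Let $\cA$ be as in the theorem, and write $U=U(\cA)$ and $M=M_F(\cA)$. For a small constant $c_0$, put
\[
M_1=c_0^{-1}\max\{M,\sqrt U\},\qquad\eps=\frac{2U}{c_0M_1^2}\le2c_0.
\]
We have $G(\cA)\le U$ and $\gamma(\cA)\max\{M,\sqrt U\}\le U$. Hence $G(\cA)/M_1^2\le\eps$ and $\gamma(\cA)/M_1\le\eps/2$. So every finite subset of $M_1^{-1}\cA$ satisfies \eqref{norm}. Also $\log(1/\eps)\lesssim\log(e+M^2/G(\cA))$. By \eqref{goal} and monotone convergence, $D(\zeta,\zeta')\lesssim U$ for the family $\cA$. Lemma \ref{Lem_dec} gives \eqref{upper}.

\smallskip\noindent\emph{Step 4: tails.}
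Let $\phi(x)=\sup_A\|Ax\|_2$ and $R=\E\phi(\zeta)$. By \eqref{upper}, $R\lesssim M+\sqrt U$. The seminorm $\psi(x)=\E_\zeta\sup_A|\ip{A\zeta}{Ax}|$ satisfies $\psi\le R\phi$. For $p\ge2$, apply Lemma \ref{Lem_ws} first to $\zeta$ given $\zeta'$, and then to $\zeta'$. We get
\[
\Big\|\sup_A|\ip{A\zeta}{A\zeta'}|\Big\|_{L_p}\lesssim\|\psi(\zeta')\|_{L_p}+\mu_p\|\phi(\zeta')\|_{L_p}\lesssim U+\mu_pR+\mu_p^2\lesssim U+\mu_pM+\mu_p^2.
\]
Lemma \ref{Lem_dec} and Markov's inequality with $p=t$ give \eqref{tail}.
\end{proof}

\section{Applications}

The restricted isometry constant $\delta_s(\Phi)$ of a matrix $\Phi$ is the supremum of $|\|\Phi x\|_2^2-1|$ over unit vectors $x$ with at most $s$ nonzero entries. Fix $\Omega\subset\{1,\cdots,n\}$ with $|\Omega|=m$, and let $R_\Omega$ be the restriction to $\Omega$. The partial circulant matrix $\Phi_z$ with generator $z\in\R^n$ acts by $\Phi_zx=m^{-1/2}R_\Omega(z*x)$, where $*$ is circular convolution.

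The generators in \cite{KMR,DSUW,DS} have independent entries. We consider instead generators with independent coefficients in a flat orthonormal basis, such as the discrete Hartley or cosine basis. For these, Theorem \ref{Theo_upper} converts any estimate for the Gaussian matrix, however it was obtained, into a heavy-tailed one.

\begin{mytheo}\label{Theo_RIP}
Let $0<\alpha<1$, and let $H$ be an orthogonal $n\times n$ matrix with $|H_{jk}|\le\sqrt{2/n}$. Let $\xi$ have independent centered entries of variance one with $\max_i\|\xi_i\|_{\Psi_\alpha}\le L$. Put $\delta=\E\delta_s(\Phi_g)$ and $r=\sqrt{s/n}\,(s\log(en/s))^{1/\alpha}$. Then
\[
\E\delta_s(\Phi_{H\xi})\le C(\alpha)L^2\big(\delta\log^{1/\alpha-1/2}(e+1/\delta)+r+r^2\big).
\]
\end{mytheo}

The error $r$ does not depend on $m$ or $\Omega$. In particular, let $L$ be fixed, $n\to\infty$, and $s\le n^b$ for a fixed $b<\alpha/(2+\alpha)$. Then $\E\delta_s(\Phi_{H\xi})\to0$ along every sequence of row sets for which $\E\delta_s(\Phi_g)\to0$.

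\begin{proof}[Proof of Theorem \ref{Theo_RIP}]
Let $A_x=\Phi_xH$, and let $\cA$ consist of the matrices $A_x$ with $x$ an $s$-sparse unit vector. Then $\Phi_{H\xi}x=A_x\xi$ and $\|A_x\|_F=1$. Hence $\delta_s(\Phi_{H\xi})=Z_\cA(\xi)$. Since $Hg$ is standard Gaussian, $G(\cA)=\delta$.

Every entry of $A_x$ is at most $\sqrt{2/(mn)}\,\|x\|_1$ in absolute value. So for $s$-sparse $x$ and $y$,
\[
\|A_x-A_y\|_c\le\sqrt{2/n}\,\|x-y\|_1\le2\sqrt{s/n}\,\|x-y\|_2.
\]
For $0<\lambda\le1$, the $s$-sparse unit vectors have a Euclidean $\lambda$-net of size at most $(3en/(s\lambda))^s$. The entropy integral bound for $\gamma_\alpha$ gives
\[
\gamma(\cA)\lesssim\sqrt{\frac sn}\int_0^1\Big(s\log\frac{3en}{s\lambda}\Big)^{1/\alpha}d\lambda\lesssim r.
\]
The claim now follows from \eqref{upper}.
\end{proof}

\end{document}
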